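# When Does the Head Dimension Saturate? Minimax Rates for Reducing Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinking the query–key dimension of attention heads is a common way to make Transformers cheaper, and it has been argued that softmax saturation makes this easier on long sequences. We determine the head dimension needed, in the worst case, to reproduce every attention row to $\ell_1$ error $\varepsilon$ on $L$ tokens with logit scale $\Delta$. (i) With unbounded length, the dimension needed by unmasked attention saturates at $\Theta(e^{\Delta}/\varepsilon^2)$ for $\Delta\ge1$. The exponential is caused by the linearity of the query map, since a nonlinear one needs only $O(\Delta^3/\varepsilon^2)$. (ii) With a given large length and fixed $\Delta$, the dimension is $\Theta(\varepsilon^{-2})$ without a mask, $\Theta(\varepsilon^{-2}+\varepsilon^{-1}\log L)$ under the causal mask, and $\Theta(\varepsilon^{-2}\log L)$ under ALiBi. The first two rates improve on the Johnson–Lindenstrauss bound, and the last two never saturate. The lower bounds hold for students of any norm, even when they are fitted to the test sequence.

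## 1 Introduction

The head dimension of a Transformer [1] governs the cost of its attention scores and the size of its key cache. Many methods therefore replace a trained *teacher* head by a *student* head of smaller dimension $r$, using a singular value decomposition [2, 3] or a random projection [4, 5].

The available guarantees disagree about the role of the sequence length $L$. The Johnson–Lindenstrauss (JL) lemma [6] gives error $\varepsilon$ with $r=O(\Delta^2\varepsilon^{-2}\log L)$, which grows with $L$. Yu et al. [2, Corollary 4.2] bound the $\ell_2$ error of an attention row with $s$ visible keys by
$$2e^{2\Delta}\,\|X\|_2^2\,\sigma_{r+1}(W_Q^\top W_K)/s .$$
They infer that larger heads bring diminishing returns, especially on long sequences, with or without a causal mask. Both results are upper bounds, so neither shows how the required dimension behaves.

We study two problems. (i) Does one head dimension suffice for all lengths, and if so, how large is it? (ii) At a given length, how does the required dimension depend on the mask and the positional bias? Section 3 treats the first and Section 4 the second.

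We make the following contributions.

- We determine the saturation level of unmasked attention up to absolute constants (Theorem 3.1 and Corollary 3.2). It falls from exponential to polynomial in $\Delta$ when the query map may be nonlinear (Theorem 3.3).
- We determine the minimax error for unmasked, causal and ALiBi attention once $L$ exceeds a polynomial in $r$ (Theorem 4.1). The bounds match up to absolute constants outside one window of $r$, and up to a factor $1+\Delta$ inside it.
- We deduce three different laws for the head dimension (Corollary 4.2). Under the causal mask the term $\log L$ cannot be removed, but its coefficient is $1/\varepsilon$ rather than $1/\varepsilon^2$.

**Notations.** We write $[L]=\{1,\dots,L\}$. For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Logarithms are natural. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ are positive and absolute. Throughout, $r\ge1$ and $L\ge3$.

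## 2 Preliminaries

**Teacher head.** The input is $X=(x_1,\dots,x_L)$ with $x_l\in\mathbb R^D$ and $\|x_l\|\le1$. The teacher is a matrix $M=W_Q^\top W_K$ with $\|M\|_2\le\Delta$, where $\Delta>0$. Its $l$-th attention row is
$$a_l=\operatorname{softmax}\big((x_l^\top Mx_j+R_{lj})_{j\in[L]}\big).$$

**Positional schemes.** We consider three choices of $R$ and attach a number $\kappa$ to each.

| Scheme | $R_{lj}$ for $j\le l$ | $R_{lj}$ for $j>l$ | $\kappa$ |
|---|---|---|---|
| Unmasked | $0$ | $0$ | $1$ |
| Causal | $0$ | $-\infty$ | $\log L$ |
| ALiBi [7], slope $0<p\le1$ | $-p(l-j)$ | $-\infty$ | $L$ |

**Approximation problem.** A student of head dimension $r$ is any matrix $\hat M$ of rank at most $r$. Its rows $\hat a_l$ use the same $R$. Define
$$\mathcal E(r,L,\Delta)=\sup_{D,M,X}\ \inf_{\operatorname{rank}\hat M\le r}\ \max_{l\in[L]}\|a_l-\hat a_l\|_1 .$$
Let $r^*(\varepsilon,L,\Delta)$ be the least $r$ with $\mathcal E\le\varepsilon$. The student may depend on $X$ and have any norm. Lower bounds on $\mathcal E$ therefore apply to every training procedure, including SVD initialization followed by refinement [2, Algorithm 1].

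**Choice of norm.** The $\ell_1$ row error equals the largest error of the head's output over all assignments of value vectors of norm at most one. The $\ell_2$ row error is too weak for our problems: without a finite bias, even $\hat M=0$ has $\ell_2$ error at most $e^{\Delta}/\sqrt s$.

**Scales.** The results are stated in terms of
$$S=\kappa e^{\Delta},\qquad \theta=\min\{1,\Delta\},\qquad \eta=\sqrt{\min\{1,(\log L)/r\}} .$$
Since $\mathcal E=0$ for $r\ge L$, lower bounds need long sequences. We use the condition
$$L\ge (C_0r/p)^3, \tag{1}$$
where $C_0$ is a large absolute constant and $p:=1$ in the first two schemes.

## 3 Reducing Head Dimensions with Unbounded Length

This section addresses problem (i), first for ordinary students and then for nonlinear query maps.

### 3.1 The Saturation Level

**Theorem 3.1 (Saturation).** *Consider the unmasked or the causal scheme. For every teacher, input and $r$, some student of head dimension $r$ satisfies*
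$$\max_l\|a_l-\hat a_l\|_1\lesssim\theta\sqrt{\min\{1,S/r\}} .$$
*The same student keeps this guarantee when the query token is replaced by any vector in the unit ball. Conversely, if $L\ge e^r$ and (1) holds, then $\mathcal E\gtrsim\theta\sqrt{\min\{1,S/r\}}$.*

The proof is in Appendices C–E and has three steps.

1. We dominate all attention rows by one family of Gaussian bumps centered at the keys, with total weight $O(S)$.
2. We grow a subspace greedily, using a bounded potential that measures its distance to the keys. Once no direction raises the potential much, projecting onto the subspace preserves every row.
3. For the converse, a query spends most of its norm selecting one of about $S$ groups of keys. It spends the rest on a direction that the student has lost.

**Corollary 3.2 (Saturated head dimension).** *For unmasked attention and $0<\varepsilon\le c\theta$,*
$$\sup_L r^*(\varepsilon,L,\Delta)\asymp\frac{\min\{1,\Delta^2\}\,e^{\Delta}}{\varepsilon^2}.$$

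This level does not depend on the teacher's head dimension and needs no decay of its singular values. The exponent is exactly $\Delta$, with no polynomial correction for large $\Delta$.

### 3.2 Nonlinear Query Maps

The exponential cost disappears if the keys are compressed linearly and the compressed queries are chosen freely.

**Theorem 3.3 (Refitted queries).** *Consider any of the three schemes. For every teacher and $r$ there is a random matrix $\hat W_K\in\mathbb R^{r\times D}$ such that, for each input $X$, the following holds with probability at least $0.9$. For every position $l$ and every query token $x$ in the unit ball, some $\hat q\in\mathbb R^r$ satisfies*
$$\Big\|\operatorname{softmax}\big((x^\top Mx_j+R_{lj})_j\big)-\operatorname{softmax}\big((\hat q^\top\hat W_Kx_j+R_{lj})_j\big)\Big\|_1\lesssim\Delta\sqrt{\frac{1+\log S}{r}} .$$

Appendix F proves this by moment matching. For unmasked attention and $\Delta\ge1$, it gives dimension $O(\Delta^3/\varepsilon^2)$ at every length. By Corollary 3.2, a linear query map needs $\Omega(e^\Delta/\varepsilon^2)$.

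## 4 Reducing Head Dimensions with Given Length

We now address problem (ii).

**Theorem 4.1 (Minimax error).** *Consider any of the three schemes and assume (1).*

*(a) If $r\le\kappa e^{\Delta/2}$, then $\mathcal E\asymp\min\{1,\Delta\eta\}$. Under ALiBi this case always applies.*

*(b) If $r\ge\max\{1,\Delta^2\}S$, then*
$$\mathcal E\asymp\frac{\Delta}{\sqrt r}+\theta\,\frac{\sqrt{S\min\{r,\log L\}}}{r}.$$

*(c) For every $r$, we have $\Phi\lesssim\mathcal E\lesssim(1+\Delta)\Phi$, where*
$$\Phi=\min\Big\{1,\ \frac{\Delta}{\sqrt r}+\theta\eta\sqrt{\min\{1,S/r\}}\Big\}.$$

In case (a), a random projection is optimal. In case (b), the student uses half of its dimensions for the subspace of Theorem 3.1. It uses the other half for a slightly shrunken random projection of the remainder. The term $\Delta/\sqrt r$ is the error of a typical row, and the second term is the excess error of the worst row. The subspace step reduces this excess by the factor $\sqrt{S/r}$. Details are in Appendices C–E.

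**Corollary 4.2 (Three laws for the head dimension).** *Fix $\Delta$ and $p$. For all large $L$ and $L^{-1/7}\le\varepsilon\le\varepsilon_0(\Delta)$, with constants depending only on $\Delta$,*
$$r^*(\varepsilon,L,\Delta)\asymp
\begin{cases}
\varepsilon^{-2}&\text{unmasked},\\
\varepsilon^{-2}+\varepsilon^{-1}\log L&\text{causal},\\
\varepsilon^{-2}\log L&\text{ALiBi}.
\end{cases}$$

**Example I: Encoders.** For unmasked attention with $\Delta\ge1$ and $r\ge\Delta^2e^\Delta$, the second term in (b) grows like $\sqrt{\log L}$ until $\log L$ reaches $r$. At the dimension in Corollary 3.2, with $\varepsilon$ small, saturation thus occurs at a length doubly exponential in $\Delta$.

**Example II: Decoders.** For causal attention with $\Delta\ge1$, part (b) reads
$$\mathcal E\asymp\frac{\Delta}{\sqrt r}+\frac{e^{\Delta/2}\log L}{r}.$$
The length affects the order of the error only while $r\lesssim e^\Delta\Delta^{-2}\log^2L$.

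**Remark 4.3.** The hard teachers have head dimension below $8r$. The lower bounds therefore already apply to compression by a constant factor.

## 5 Conclusion and Limitations

The worst-case head dimension saturates for unmasked attention, at $\Theta(e^\Delta/\varepsilon^2)$ when $\Delta\ge1$. Under the causal mask and under ALiBi it grows logarithmically with the length, at different costs in accuracy.

For $\kappa e^{\Delta/2}<r<\Delta^2S$ and $L<e^r$, our bounds leave a factor of up to $1+\Delta$ in the error. We have not optimized condition (1), and we do not treat rotary embeddings. The constructions carry no claim about running time. In particular, the refitted query in Theorem 3.3 is computed from the original keys. Finally, the results concern the worst case and we report no experiments. Trained heads can have large $\Delta$ [9], so their compressibility must come from structure beyond a norm bound.

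# Appendix

## A Related Works

**Head dimension.** Our teacher–student setting and the notion of saturation come from [2]. KQ-SVD [3] finds an optimal low-rank approximation of the logit matrix. Sketches of the key cache [4, 5] control each logit separately and pay $\varepsilon^{-2}\log L$. The papers [12–14] study the dimension needed for arbitrary patterns, sparse patterns and nearest-neighbor search, respectively. We know of no earlier matching bounds for $\mathcal E$.

**Other forms of compression.** Attention coresets [8–10] reduce the number of tokens, and their size also involves $e^\Delta$. As [10] notes, lower bounds on retained tokens do not cover low-rank encodings. From these papers we borrow the use of exponentially many separately addressable groups of keys. The total sensitivity $\sum_j\sup_qa(q)_j$ of unmasked attention is bounded in [10]. Lemma B.3 adds a Gaussian factor to such a bound and treats the causal mask. It uses the standard rewriting of the softmax kernel as a Gaussian kernel (see [9]). The work [11] uses our error norm but studies the rank of the matrix after the softmax.

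**Dimension reduction.** The JL bound is optimal for preserving norms and inner products [15, 16]. Our lower bound compares rank with Frobenius norm, as [15] does. Growing a subspace until a cost stops changing appears in [17]. Removing a subspace before sketching is also what turns $\varepsilon^{-2}$ into $\varepsilon^{-1}$ in trace estimation [18].

## B Auxiliary Lemmas

By refactoring $M$ through its SVD, we may assume $\|W_Q\|_2,\|W_K\|_2\le\sqrt\Delta$. Then $q_l=W_Qx_l$ and $k_j=W_Kx_j$ lie in the ball $\mathcal B$ of radius $\sqrt\Delta$. We append a zero row to both matrices, so that some unit vector $\mathbf e_0$ is orthogonal to all keys. For $q\in\mathcal B$, put
$$a_l(q)=\operatorname{softmax}\big((\langle q,k_j\rangle+R_{lj})_j\big).$$
A matrix $T$ of rank at most $r$ defines the student $W_Q^\top TW_K$, with logits $q^\top Tk_j$. Subtracting one vector from all keys changes neither the teacher's rows nor the student's.

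The first lemma compares two softmax vectors.

**Lemma B.1.** *Let $a,b$ be probability vectors with $b_j=a_je^{\xi_j}/Z$. Then*
$$\text{(i)}\ \ \|a-b\|_1\le2\sum_ja_j|e^{\xi_j}-1|,\qquad \text{(ii)}\ \ \|a-b\|_1\le2\sum_j(a_j+b_j)\min\{1,|\xi_j|\}.$$

*Proof.* For (i), use the triangle inequality and $\sum_j|b_j-a_je^{\xi_j}|=|1-Z|\le\sum_ja_j|e^{\xi_j}-1|$.

For (ii), exchange $a$ and $b$ if necessary so that $Z\le1$. Then $(a_j-b_j)_+\le a_j(1-e^{\xi_j})_+\le a_j\min\{1,|\xi_j|\}$, and $\|a-b\|_1=2\sum_j(a_j-b_j)_+$. ∎

The second is a standard estimate for Gaussian sketches.

**Lemma B.2.** *Let $G$ have $r\ge\log L$ rows and independent $N(0,1/r)$ entries. Fix a vector $u$ and a matrix $\Sigma\succeq0$, and put $\zeta=(G^\top G-I)u$. With probability at least $1-L^{-5}$,*
$$\zeta^\top\Sigma\zeta\lesssim\|u\|^2\big(r^{-1}\operatorname{tr}\Sigma+\eta^2\|\Sigma\|_2\big).$$
*For $\Sigma=vv^\top$ this gives $|\langle\zeta,v\rangle|\lesssim\eta\|u\|\|v\|$.*

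*Proof.* Take $\|u\|=1$ and let $\rho=\|Gu\|$. Since $Gu$ is independent of $G(I-uu^\top)$, we can write $\zeta=(\rho^2-1)u+\rho r^{-1/2}g$ with $g$ standard Gaussian in $u^\perp$. Chi-square concentration gives $|\rho^2-1|\lesssim\eta$. Gaussian concentration gives $\|\Sigma^{1/2}g\|\le\sqrt{\operatorname{tr}\Sigma}+C\sqrt{\|\Sigma\|_2\log L}$. Each bound fails with probability at most $L^{-5}/2$, and together they give the claim. ∎

The third lemma is the source of the quantity $S$.

**Lemma B.3 (Gaussian envelope).** *In the unmasked and causal schemes, there are a point $k_*\in\operatorname{conv}\{0,k_1,\dots,k_L\}$ and weights $\mu_j\ge0$ with $\sum_j\mu_j\lesssim S$ such that*
$$a_l(q)_j\le\mu_j\exp\big(-\tfrac16\|q-(k_j-k_*)\|^2\big)\qquad\text{for all }q\in\mathcal B\text{ and }l,j\in[L].$$

*Proof.* **Unmasked scheme.** Let $k_*$ minimize $\sum_je^{\|k_j-k_*\|^2/2}$. Put $k_j'=k_j-k_*$, and let $w_j\propto e^{\|k_j'\|^2/2}$ be a probability vector. Stationarity gives $\sum_jw_jk_j'=0$. So $k_*$ is the $w$-mean of the keys, and $\sum_jw_j\|k_j'\|^2\le\Delta$. Completing the square,
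$$a_l(q)_j=\frac{w_je^{-\|q-k_j'\|^2/2}}{\sum_iw_ie^{-\|q-k_i'\|^2/2}} .$$
By Jensen's inequality, the denominator is at least $\exp(-\frac12\|q\|^2-\frac12\sum_iw_i\|k'_i\|^2)\ge e^{-\Delta}$. Take $\mu_j=e^\Delta w_j$.

**Causal scheme.** Take $k_*=0$ and
$$\mu_j=\max_{q\in\mathcal B}a_j(q)_j\,e^{\|q-k_j\|^2/6}.$$
The envelope holds because $a_l(q)_j\le a_j(q)_j$ for all $l$. We claim that for every $t>0$,
$$\#\{j:\mu_j\ge t\}\le e^{\Delta+2}/t. \tag{2}$$
This bounds the $n$-th largest weight by $e^{\Delta+2}/n$, so $\sum_j\mu_j\le e^{\Delta+2}(1+\log L)\lesssim S$.

To prove (2), list the keys with $\mu_j\ge t$ in order of position as $y_1,y_2,\dots$. Let $\bar y_n$ be the mean of the first $n$, with $\bar y_0=0$, and let $f_n=\|\bar y_n\|^2$. Let $q$ attain the maximum for $y_n$, and put $h=q-y_n$. Keep only $y_1,\dots,y_n$ in the softmax denominator and apply Jensen's inequality. This gives
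$$\log(tn)\le\langle q,y_n\rangle-\langle q,\bar y_n\rangle+\tfrac16\|h\|^2 .$$
We substitute three inequalities:
$$\langle q,y_n\rangle\le\Delta-\tfrac12\|h\|^2,\qquad
-\langle q,\bar y_n\rangle\le-\langle y_n,\bar y_n\rangle+\tfrac13\|h\|^2+\tfrac34f_n,$$
$$\langle y_n,\bar y_n\rangle=nf_n-(n-1)\langle\bar y_{n-1},\bar y_n\rangle\ge\tfrac{n+1}2f_n-\tfrac{n-1}2f_{n-1}.$$
The terms in $\|h\|^2$ cancel. With $A=e^\Delta/t$, what remains is
$$(n-\tfrac12)f_n\le(n-1)f_{n-1}+2\log(A/n).$$
We show by induction that $f_n\le4\log(A/n)+8$. The case $n=1$ is immediate. For $n\ge2$, the bound $(n-1)\log\frac n{n-1}\le1$ gives
$$(n-\tfrac12)f_n\le(4n-2)\log(A/n)+4+8(n-1)=(n-\tfrac12)\big(4\log(A/n)+8\big).$$
Since $f_n\ge0$, every index $n$ in the list satisfies $n\le e^2A$. This is (2). ∎

The last lemma constructs the subspace. In it, and wherever it is used, we replace $k_j$ by $k_j-k_*$. The keys then satisfy $\|k_j\|^2\le4\Delta$ and remain orthogonal to $\mathbf e_0$. We set
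$$\beta=\tfrac1{24},\qquad\gamma=\theta^2S/r .$$

**Lemma B.4 (Greedy subspace).** *In the unmasked and causal schemes, there is an orthogonal projection $P$ of rank at most $r-1$ with the following properties. Put $v_j=(I-P)k_j$ and $\omega_j=\mu_je^{-\beta\|v_j\|^2}$.*

*(i) The matrix $\Omega=\sum_j\omega_jv_jv_j^\top$ satisfies $\|\Omega\|_2\lesssim\gamma/\theta$ and $\operatorname{tr}\Omega\lesssim\theta S$.*

*(ii) Let $q\in\mathcal B$, $l\in[L]$ and $u=(I-P)q$. Both $b=a_l(q)$ and $b=a_l(Pq)$ satisfy*
$$\sum_jb_j\min\{1,\langle u,v_j\rangle^2\}\lesssim\gamma .$$

*Proof.* Regard $\Psi(P)=\sum_j\omega_j$ as a function of $P$. It lies between $e^{-\Delta/6}\sum_j\mu_j$ and $\sum_j\mu_j$, an interval of length $O(\theta S)$. Adding a unit vector $\nu\in\operatorname{span}\{v_j\}$ to the range of $P$ raises $\Psi$ by
$$\Gamma(\nu)=\sum_j\omega_j\big(e^{\beta\langle\nu,v_j\rangle^2}-1\big).$$
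Start from $P=0$ and add a maximizer of $\Gamma$, $r$ times. If all $v_j$ vanish before one of these steps, the lemma is trivial. Otherwise some step gains $O(\theta S/r)$, and we take the projection just before that step. Then $P\mathbf e_0=0$ and
$$\Gamma(\nu)\lesssim\gamma/\theta\qquad\text{for every unit vector }\nu. \tag{3}$$
Here $\nu$ need not lie in $\operatorname{span}\{v_j\}$, since projecting onto that span and normalizing cannot decrease $\Gamma$.

For (i), use $\beta\,\nu^\top\Omega\nu\le\Gamma(\nu)$ and $\|v_j\|^2e^{-\beta\|v_j\|^2}\lesssim\theta$.

For (ii), assume $\alpha=\|u\|>0$ and put $\tau_j=|\langle u,v_j\rangle|/\alpha$. The vector $q'=Pq+\alpha\mathbf e_0$ lies in $\mathcal B$, and $a_l(q')=a_l(Pq)$. We have
$$\|q-k_j\|^2\ge\|u-v_j\|^2,\qquad\|q'-k_j\|^2\ge\alpha^2+\|v_j\|^2 .$$
Both right-hand sides are at least $\|v_j\|^2-\tau_j^2+(\alpha-\tau_j)^2$. As $\beta\le1/6$, Lemma B.3 gives, for either choice of $b$,
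$$b_j\le\omega_je^{\beta\tau_j^2}e^{-\beta(\alpha-\tau_j)^2}.$$
Next,
$$e^{-\beta(\alpha-\tau_j)^2}\min\{1,\alpha^2\tau_j^2\}\lesssim\theta\min\{1,\tau_j^2\}\lesssim\theta\big(1-e^{-\beta\tau_j^2}\big).$$
For $\tau_j\le1$, the first inequality holds because $\alpha^2e^{-\beta(\alpha-1)_+^2}\lesssim\theta$. For $\tau_j>1$, it holds because $\tau_j^2\le4\Delta$ forces $\theta>1/4$. The sum in (ii) is therefore $O(\theta\,\Gamma(u/\alpha))$, and (3) applies. ∎

## C Proofs of the Upper Bounds

**Proposition C.1.** *In all three schemes, $\mathcal E\lesssim\min\{1,\Delta\eta\}$.*

*Proof.* By Lemma B.1(ii), the student $T=0$ has error $O(\theta)$ for every query. This settles the case $\eta=1$. Otherwise take $T=G^\top G$. By Lemma B.2 and a union bound, with positive probability all $L^2$ logits change by $O(\Delta\eta)$. Apply Lemma B.1(ii) again. ∎

**Proof of the upper bound in Theorem 3.1.** If $r\le S$, take $T=0$. Otherwise take $T=P$ from Lemma B.4. For any $q\in\mathcal B$, the student's row is $a_l(Pq)$, and the logits change by $-\langle u,v_j\rangle$. Lemma B.1(ii), Cauchy–Schwarz and Lemma B.4(ii) bound the error by $O(\sqrt\gamma)$. ∎

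**Proposition C.2.** *In the unmasked and causal schemes,*
$$\mathcal E\lesssim\frac{\Delta}{\sqrt r}+\eta\sqrt\gamma+\Delta\eta\gamma .$$

*Proof.* The bound $\mathcal E\lesssim\sqrt\gamma$ just proved lets us assume that $\eta$ is below a small absolute constant.

**The student.** Apply Lemma B.4 with $\lceil r/2\rceil$ in place of $r$, and let $G$ be a Gaussian sketch with $\lceil r/2\rceil$ rows. This changes $\gamma$ and $\eta$ only by constant factors.

For a row $l$, write $a=a_l$, $u=(I-P)q_l$, $\alpha=\|u\|$ and $\zeta=(G^\top G-I)u$. Call $j$ *near* if $\langle u,v_j\rangle\ge\frac12\alpha\|v_j\|$, and *far* otherwise. The matrix $\Sigma_l=\sum_{j\text{ far}}a_jv_jv_j^\top$ does not depend on $G$.

By a union bound over $L(L+2)$ events, we can fix $G$ so that, in every row, Lemma B.2 holds for $\Sigma_l$, for $\Omega$ and for each $v_jv_j^\top$. In particular, for some $\lambda=C\eta$,
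$$|\langle\zeta,v_j\rangle|\le\tfrac12\lambda\alpha\|v_j\| .$$
As $\eta$ is small, $\lambda\le1/18$. Take
$$T=P+(1-\lambda)(I-P)G^\top G(I-P),$$
whose rank is at most $2\lceil r/2\rceil-1\le r$. The logits change by $\xi_j=\langle\zeta',v_j\rangle$, where $\zeta'=(1-\lambda)\zeta-\lambda u$. Hence
$$|\xi_j|\le\tfrac32\lambda\alpha\|v_j\|\le\beta(\alpha^2+\|v_j\|^2), \tag{4}$$
$$\zeta'^\top\Sigma\zeta'\lesssim\alpha^2\big(r^{-1}\operatorname{tr}\Sigma+\eta^2\|\Sigma\|_2\big)\qquad\text{for }\Sigma\in\{\Sigma_l,\Omega\}. \tag{5}$$
By Lemma B.1(i), it suffices to bound $\sum_ja_j|e^{\xi_j}-1|$.

**Near keys.** Here $|\langle\zeta,v_j\rangle|\le\lambda\langle u,v_j\rangle$, so $-2\lambda\langle u,v_j\rangle\le\xi_j\le0$. Therefore $|e^{\xi_j}-1|\le2\lambda\langle u,v_j\rangle$. Also $0\le\langle u,v_j\rangle\le2\Delta$, and every $y\in[0,2\Delta]$ satisfies $y\le\min\{1,y\}+2\Delta\min\{1,y^2\}$. By Lemma B.4(ii) and Cauchy–Schwarz, the near keys contribute $O(\eta\sqrt\gamma+\Delta\eta\gamma)$.

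**Far keys.** Here $\|u-v_j\|^2\ge\frac12(\alpha^2+\|v_j\|^2)$, so Lemma B.3 gives $a_j\le\mu_je^{-2\beta(\alpha^2+\|v_j\|^2)}$. With (4),
$$a_je^{|\xi_j|}\le\omega_je^{-\beta\alpha^2}.$$
In particular $\Sigma_l\preceq e^{-\beta\alpha^2}\Omega$. We also have $\operatorname{tr}\Sigma_l\le4\Delta$, $\alpha^2\le\Delta$ and $\alpha^2e^{-\beta\alpha^2}\lesssim\theta$. So (5) and Lemma B.4(i) give
$$\sum_{j\text{ far}}a_j\xi_j^2\lesssim\frac{\Delta^2}r+\eta^2\gamma,\qquad
\sum_{j\text{ far}}a_je^{|\xi_j|}\xi_j^2\le e^{-\beta\alpha^2}\zeta'^\top\Omega\zeta'\lesssim\gamma .$$
If $|\xi_j|\le1$, then $|e^{\xi_j}-1|\le2|\xi_j|$. By the first bound, these keys contribute $O(\Delta/\sqrt r+\eta\sqrt\gamma)$.

If $|\xi_j|>1$, then $|e^{\xi_j}-1|\le e^{|\xi_j|}\xi_j^2$. By the second bound, these keys contribute $O(\gamma)$. By (4) they exist only if $3\lambda\Delta>1$, and in that case $\gamma\lesssim\Delta\eta\gamma$. ∎

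## D Proof of the Lower Bounds

**Proposition D.1.** *Assume (1). In all three schemes,*
$$\mathcal E\gtrsim\delta\eta\sqrt{\min\{1,\kappa e^{\Delta-\delta}/r\}}\qquad\text{whenever }0<\delta\le\min\{\Delta,1/\eta\}, \tag{6}$$
*and*
$$\mathcal E\gtrsim\min\{1,\Delta/\sqrt r\}. \tag{7}$$

*Proof.* We prove (6) first.

**Parameters.** Let $N$ be the power of two in $[2r,4r)$. Let $t$ be the largest power of two not exceeding $\min\{r,\frac1{20}\log L\}$; it exists by (1). Then $\sqrt{t/N}\asymp\eta$, and
$$\delta\sqrt{t/N}\le1,\qquad5^t\le L^{1/12}. \tag{8}$$
We will use $m$ groups of keys.

- In the unmasked scheme put $K=1$, and in the causal scheme put $K=t$. In both, let $m_0$ be the largest power of two not exceeding $\min\{N/K,e^{\Delta-\delta}\}$, and put $m=Km_0$.
- Under ALiBi put $m=N$.

In every case $m\asymp\min\{r,\kappa e^{\Delta-\delta}\}$, and $n=N/m$ is a power of two.

**Sign vectors.** We need a list $\mathcal F$ of $2n^2$ vectors in $\{\pm1\}^n$, symmetric under $s\mapsto-s$, in which every product of one to four distinct coordinates has mean zero. For $n=1$, take $\{\pm1\}$. For $n\ge2$, use the standard construction [19]
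$$s_x=(-1)^{\sigma+\operatorname{Tr}(ax+bx^3)},\qquad x\in\mathbb F_n,$$
indexed by $(\sigma,a,b)\in\mathbb F_2\times\mathbb F_n^2$. A product over a set of coordinates has mean zero unless the set has even size and $\sum x=\sum x^3=0$. This is impossible for two distinct elements. For four distinct elements with sum zero, $\sum x^3=(x_1+x_2)(x_2+x_3)(x_3+x_1)\ne0$.

For $s$ uniform in $\mathcal F$ and $y\in\mathbb R^n$, we thus have $\mathbb E\langle y,s\rangle^2=\|y\|^2$ and $\mathbb E\langle y,s\rangle^4\le3\|y\|^4$. The Paley–Zygmund inequality gives
$$\Pr\big(|\langle y,s\rangle|\ge\tfrac12\|y\|\big)\ge\tfrac3{16}. \tag{9}$$

**Keys and queries.** Let $h_1,\dots,h_m$ be the columns of an $m\times m$ Hadamard matrix. Put $U_i=m^{-1/2}h_i\otimes I_n$, so that $U=[U_1\cdots U_m]$ is orthogonal. For $s\in\mathcal F$, the unit vector $f_{i,s}=U_is/\sqrt n$ has entries $\pm N^{-1/2}$.

Split the $N$ coordinates into blocks of size $t$. In the unit sphere of each block, choose a $\frac12$-net with at most $5^t$ points. Let $\mathcal Z$ consist of these nets and the zero vector. For $i\in[m]$, $s\in\mathcal F$ and $z\in\mathcal Z$, define vectors in $\mathbb R^m\times\mathbb R^N$ by
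$$k_{i,s}=\big(\sqrt{\Delta-\delta}\,\mathbf e_i,\ \sqrt\delta f_{i,s}\big),\qquad q_{i,z}=\big(\sqrt{\Delta-\delta}\,\mathbf e_i,\ \sqrt\delta z\big).$$
The input consists of query tokens $(q_{i,z},0)/\sqrt\Delta$, key tokens $(0,k_{i,s})/\sqrt\Delta$ and zero tokens. The teacher is
$$M=\Delta\begin{pmatrix}0&I\\0&0\end{pmatrix},$$
of rank $m+N<8r$. By (8), $|\delta\langle z,f_{i,s}\rangle|\le1$. So the logit of $q_{i,z}$ is within $1$ of $\Delta-\delta$ on the keys of group $i$, and within $1$ of zero on all other tokens.

**Order of the tokens.** Let $\ell$ be the least power of two that is at least $2N^2L^{1/12}$. The list of all keys and the list of all queries each have length at most $\ell$. By (1), $\ell\le pL^{3/4}/8$. We arrange the tokens so that, for all $i,z,s$,
$$\text{the teacher's row for }q_{i,z}\text{ puts mass at least }c/|\mathcal F|\text{ on the copies of }k_{i,s}. \tag{10}$$
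Each query appears once, and unused positions hold zero tokens.

*Unmasked scheme.* Repeat the list of keys until it fills between $L/4$ and $L/2$ positions. Then append the queries.

*Causal scheme.* Divide the groups into $K$ batches of $m_0$ groups each. Use consecutive stages $g=1,\dots,K$ of lengths $2^g\ell$; their total length is below $2^{K+1}\ell\le L$. Fill the first half of stage $g$ with equally many copies of each key of batch $g$. This is possible because the batch has $2m_0n^2$ keys, a power of two not exceeding $\ell$. Place the queries of batch $g$ in the second half.

In both arrangements, each $k_{i,s}$ fills at least a fraction $1/(4m_0|\mathcal F|)$ of the positions visible to $q_{i,z}$. Group $i$ as a whole fills at most a fraction $1/m_0$. The average exponentiated logit is therefore at most $e^{\Delta-\delta+1}/m_0+e\le2e^{\Delta-\delta+1}/m_0$. This gives (10) with $c=1/(8e^2)$.

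*ALiBi.* Here $|\mathcal F|=2$. Immediately before each query $q_{i,z}$, place $\lceil1/p\rceil$ copies of the pair $k_{i,+},k_{i,-}$. The total length is at most $5\ell/p\le L$. The positional weights $e^{R_{lj}}$ of each of these two keys sum to at least $e^{-4}/p$, while all positional weights in the row sum to at most $2/p$. No logit exceeds the logits of these keys by more than $2$. This gives (10) with $c=e^{-6}$.

**Constraints on the student.** Suppose $\hat M$ has rank at most $r$ and error $\varepsilon$. Its logit between a query token and a key token is $q^\top\hat Tk$, where $\hat T$ is a block of $\hat M/\Delta$. Let $T$ be the last $N\times N$ block of $\hat T$, so that $\operatorname{rank}T\le r$. Put $E=T-I$.

Fix $i$. In the row of $q_{i,z}$, the ratio of the student's weight to the teacher's is the same on all copies of $k_{i,s}$, since the positional bias cancels. Write this ratio as $e^{\rho(z,s)}$. Then $\rho(z,s)$ equals $q_{i,z}^\top(\hat T-I)k_{i,s}$ plus a term independent of $s$. Consequently
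$$\rho(z,s)-\rho(z,-s)-\rho(0,s)+\rho(0,-s)=2\delta\,z^\top Ef_{i,s}.$$
By (10) and $|e^\rho-1|\ge\frac12\min\{1,|\rho|\}$, we have $\mathbb E_s\min\{1,|\rho(z,s)|\}\lesssim\varepsilon$ for every $z\in\mathcal Z$. Since $\min\{1,|\cdot|\}$ is subadditive, it follows that $\mathbb E_s\min\{1,2\delta|z^\top Ef_{i,s}|\}\lesssim\varepsilon$. Now (9) gives
$$\varepsilon\gtrsim\min\big\{1,\ \delta\|U_i^\top E^\top z\|/\sqrt n\big\}\qquad\text{for all }i\in[m],\ z\in\mathcal Z. \tag{11}$$

**Using the rank.** On $\ker T$ we have $E=-I$, so $\|EU\|_F^2\ge N-r\ge N/2$. The matrix $EU$ splits into $N^2/(tn)$ blocks of size $t\times n$. One of them has squared Frobenius norm at least $tn/(2N)$, and hence squared spectral norm at least $\max\{t,n\}/(2N)$. A $\frac12$-net attains half of the spectral norm. So for some $i$ and $z$, (11) yields
$$\varepsilon\gtrsim\delta\sqrt{\frac{\max\{t,n\}}{nN}} . \tag{12}$$
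The minimum with $1$ can be dropped because this quantity is at most $\delta\sqrt{t/N}\le1$. The right-hand side of (12) is at least $\delta\sqrt{t/N}\sqrt{m/N}$, which proves (6).

**The bound (7).** In the unmasked and causal schemes, run the same construction with $t=K=m_0=m=1$ and $\delta=\min\{\Delta,\sqrt N\}$. Condition (8) still holds, and (12) gives $\varepsilon\gtrsim\delta/\sqrt N$. Under ALiBi, take $\delta=\min\{\Delta,1/\eta\}$ in (6) and use $\eta\ge r^{-1/2}$. ∎

## E Proofs of Theorems 3.1 and 4.1 and Their Corollaries

Taking $\delta=\theta$ in (6), and using $\kappa e^{\Delta-\theta}\ge S/e$, we obtain
$$\mathcal E\gtrsim\theta\eta\sqrt{\min\{1,S/r\}}. \tag{13}$$

**Proof of Theorem 3.1.** The upper bound was proved in Appendix C. If $L\ge e^r$, then $\eta=1$ and (13) is the converse. ∎

**Proof of Corollary 3.2.** The upper bound follows from Theorem 3.1 with $S=e^\Delta$. Conversely, if one $r$ achieves error $\varepsilon$ for all $L$, then $\varepsilon\gtrsim\theta\sqrt{\min\{1,e^\Delta/r\}}$. For $\varepsilon\le c\theta$, the minimum must equal $e^\Delta/r$. ∎

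**Proof of Theorem 4.1.** For (a), the upper bound is Proposition C.1. The lower bound is (6) with $\delta=\min\{\Delta/2,1/\eta\}$. Under ALiBi, (1) gives $r\le L=\kappa$.

The lower bounds in (b) and (c) follow from (7) and (13). In (b) we have $\Delta\sqrt\gamma\le1$, so the last term of Proposition C.2 is at most the second. This gives the upper bound.

For the upper bound in (c), use Proposition C.1 and $\Delta\le(1+\Delta)\theta$ when $r\le S$. When $r>S$, use Proposition C.2, $\gamma\le\sqrt\gamma$ and $\mathcal E\le2$. ∎

**Proof of Corollary 4.2.** For fixed $\Delta$ and $r\le pL^{1/3}/C_0$, Theorem 4.1(c) shows that $\mathcal E$ has order
$$r^{-1/2},\qquad r^{-1/2}+\min\{1,(\log L)/r\},\qquad\sqrt{\min\{1,(\log L)/r\}}$$
in the three schemes. Solving for $r$ gives the stated values. They are $O(L^{2/7}\log L)$, so they lie in this range of $r$ for large $L$. ∎

## F Proof of Theorem 3.3

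We use the $M^*$ bound [21, Theorem 9.4.2]. For a bounded set $\mathcal K$, a matrix $G$ with $r$ independent standard Gaussian rows and a standard Gaussian vector $g$, it states that
$$\mathbb E\operatorname{diam}(\mathcal K\cap\ker G)\lesssim r^{-1/2}\,\mathbb E\sup_{y\in\mathcal K}\langle g,y\rangle .$$
Take $\hat W_K=GW_K$, and use the untranslated keys, so that $\|k_j\|^2\le\Delta$.

**A reference distribution.** Let $\pi_l=\operatorname{softmax}((R_{lj})_j)$, and let $w_j\propto\max_l\pi_{lj}$ be a probability vector. In the three schemes, $\sum_j\max_l\pi_{lj}$ equals $1$, equals $\sum_{j\le L}1/j$, and is at most $L$, respectively. Hence $\pi_{lj}\le2\kappa w_j$. Put $H=2\Delta+\log(2\kappa)$, and let $\mathcal P$ be the set of probability vectors $a$ with $\mathrm{KL}(a\|w)\le H$.

For distinct $a,b\in\mathcal P$, define
$$h(a,b)=\sum_j(a_j-b_j)k_j,\qquad\chi(a,b)^2=\sum_{j:\,a_j+b_j>0}\frac{(a_j-b_j)^2}{a_j+b_j}.$$
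Let $\mathcal K$ consist of $0$ and all the vectors $h/\chi$. Cauchy–Schwarz and the Gibbs variational inequality give
$$\langle g,h/\chi\rangle^2\le\sum_j(a_j+b_j)\langle g,k_j\rangle^2\le8\Delta\Big(H+\log\sum_jw_je^{\langle g,k_j\rangle^2/(4\Delta)}\Big).$$
The first inequality also shows that $\mathcal K$ is bounded. Since $\mathbb Ee^{\langle g,k_j\rangle^2/(4\Delta)}\le\sqrt2$, Jensen's inequality gives $\mathbb E\sup_{y\in\mathcal K}\langle g,y\rangle\le\sqrt{8\Delta(H+1)}$. By the $M^*$ bound and Markov's inequality, with probability at least $0.9$,
$$\|h(a,b)\|\lesssim\chi(a,b)\sqrt{\Delta(H+1)/r}\qquad\text{whenever }a,b\in\mathcal P\text{ and }Gh(a,b)=0. \tag{14}$$

**Moment matching.** Fix $l$ and $q\in\mathcal B$, and put $a=a_l(q)$. This row is positive on all visible keys, so $\sum_ja_jGk_j$ lies in the relative interior of the convex hull of their images under $G$. The mean map of a finite exponential family is onto this relative interior (see [20]). Hence for some $\hat q$, the row $b_j\propto\pi_{lj}e^{\langle\hat q,Gk_j\rangle}$ satisfies $Gh(a,b)=0$.

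It follows that $\sum_j(a_j-b_j)\log(b_j/\pi_{lj})=0$, where sums run over visible keys. Therefore
$$\mathrm{KL}(b\|\pi_l)=\mathrm{KL}(a\|\pi_l)-\mathrm{KL}(a\|b)\le\mathrm{KL}(a\|\pi_l)\le2\Delta ,$$
and so $a,b\in\mathcal P$. We may assume $a\ne b$. The logarithmic mean is at most the arithmetic mean, so
$$2\chi^2\le\sum_j(a_j-b_j)\log\frac{a_j}{b_j}=\langle q,h\rangle\le\sqrt\Delta\,\|h\| .$$
By (14), $\chi\lesssim\Delta\sqrt{(H+1)/r}$. Finally, $\|a-b\|_1\le\sqrt2\chi$ by Cauchy–Schwarz, and $H+1\lesssim1+\log S$. ∎
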